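\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{A Short Proof That the Complete Hinge Loss Maximizes Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Lizama's theorem that, on $n$ linearly separable examples, gradient descent on the complete hinge loss approaches the $\ell_2$ max-margin at the rate $\bigO(n/t)$. Subtracting a multiple of the max-margin separator turns the iterates into a run of the perceptron, and one backward induction shows that such a run is bounded. The proof needs neither of the two assumptions of the original theorem. It also improves the rate for the distance to the max-margin direction from $\bigO(\sqrt{n/t})$ to $\bigO(n/t)$.
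\end{abstract}

\section{Introduction}
On signed examples $z_i=y_ix_i$, a linear classifier $u$ has hinge risk
\begin{equation}
H(u,\beta)=\sum_{i=1}^n\max\{\beta-\ip{u}{z_i},0\}
\end{equation}
at the threshold $\beta$. Gradient descent on the \emph{complete hinge loss} of \citet{lizama} descends this risk and raises $\beta$ by a fixed amount whenever the risk vanishes. Theorem~2.1 of that paper states that, on separable data, the normalized margin after $t$ iterations is within $\bigO(n/t)$ of its maximum. For comparison, \citet{soudry} obtain $\bigO(1/\log t)$ for exponentially tailed losses, and \citet{nacson} obtain $\bigO(\log t/\sqrt t)$ by normalizing the gradients.

Lizama's proof, the only one we know of, rests on six lemmas. It forms a basis of support vectors and its dual basis, estimates the time between hyperplane crossings, eliminates the non-support vectors, and traps a subsequence of the iterates in a moving polytope. Other methods that reach large margins through a changing hinge problem were analyzed by \citet{pt} and \citet{molitor}.

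Our proof draws on an older line of work. The perceptron cycling theorem says that the perceptron's weights stay bounded even on nonseparable data \citep{mp,bl}. \citet{ah} allowed weighted steps and obtained explicit bounds from intersections of cylinders. \citet{harks} recently proved a quantitative version for greedy updates by constructing invariant polytopes. Boundedness of this kind has been used to obtain $\bigO(1/t)$ rates for herding \citep{gelfand} and for the Frank--Wolfe method \citep{harks}.

We keep Lizama's aim of showing that the iterates stay near a point moving along the max-margin ray. Our main observation is that their displacement from this point is itself a perceptron run, on the original data together with one extra example, the negated max-margin separator. We do not quote the cycling theorem, but prove the version we need in two paragraphs. Our contributions are the reduction and this short argument. All iterates and all examples are treated alike, so no subsequence, dual basis or polytope is needed.

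The rest of the paper has three parts.

In \textbf{section \ref{sec:rate}} we state three lemmas and the convergence theorem, and show by an example that the order $1/t$ is optimal.

In \textbf{section \ref{sec:disc}} we discuss the constant and what remains open.

In \textbf{appendix \ref{app:proofs}} we give the entire proof. Appendix~\ref{app:const} adds a refinement of the constant, which that proof does not use.

\subsection{Notation and Definitions}
The data are $(x_i,y_i)_{i=1}^n\subset\R^d\times\{-1,+1\}$, and we put $z_i=y_ix_i$ and $R=\max_i\norm{z_i}$. All norms are Euclidean, and $\hat u=u/\norm u$ for $u\ne0$.

\begin{definition}
The \emph{margin} of the data is $\gamma=\max_{\norm u=1}\min_i\ip{u}{z_i}$. The data are \emph{linearly separable} if $\gamma>0$. The maximizing unit vector $\bar u$ is then the \emph{max-margin separator}.
\end{definition}

\begin{definition}[\citealp{lizama}]
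For a learning rate $\eta>0$ and an increment $\alpha>0$, the \emph{complete hinge loss} of a linear classifier is
\[
\widehat{\mathcal R}(u,\beta)=-\sum_{i=1}^n\mathbf 1[\ip{u}{z_i}\le\beta]\,\ip{u}{z_i}-\mathbf 1[H(u,\beta)=0]\,\frac{\alpha}{\eta}\,\beta .
\]
\end{definition}

As in that paper, the indicators are held fixed when differentiating. Starting from any $u_0\in\R^d$ and from $\beta_0=0$, gradient descent is the recursion
\begin{equation}\label{eq:gd}
\begin{aligned}
u_{t+1}&=u_t+\eta\sum_{i\in S_t}z_i, &\qquad S_t&=\{i:\ip{u_t}{z_i}\le\beta_t\},\\
\beta_{t+1}&=\beta_t+\alpha b_t, & b_t&=\mathbf 1\big[\min\nolimits_i\ip{u_t}{z_i}\ge\beta_t\big].
\end{aligned}
\end{equation}
Note that $\beta_t\ge0$ and $|S_t|+b_t\ge1$ for every $t$. Both variables may change in the same iteration.

\begin{definition}
For a nonempty finite set $A\subset\R^d$ of unit vectors, $\delta(A)$ is the smallest nonzero distance from an element of $A$ to the span of a (possibly empty) subset of $A$.
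\end{definition}

There are finitely many such distances, so $\delta(A)>0$ for every $A$. This is the $\delta$-distance parameter used in linear programming by \citet{br}.

\section{Parameter Convergence Rate}\label{sec:rate}
This section states the results in the order in which they are used. Their proofs are in Appendix~\ref{app:proofs}. Throughout, we assume only that the data are linearly separable. \citet{lizama} also assumes that the support vectors span $\R^d$ and that $\alpha>\gamma\eta$.

\subsection{A Property of the Max-Margin Separator}
By definition, $\ip{\bar u}{z_i}\ge\gamma$ for all $i$. The only other fact we need about $\bar u$ is its standard first-order optimality condition.

\begin{lemma}[Optimality]\label{lem:opt}
Every $u\in\R^d$ satisfies $\min_i\ip{u}{z_i}\le\gamma\ip{u}{\bar u}$.
\end{lemma}

\subsection{Passing to the Residual}
A perceptron only adds examples that have a nonpositive inner product with its current weight vector. We let it add several at once.

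\begin{definition}
Let $A\subset\R^d$ be a nonempty finite set of unit vectors. A sequence $(v_t)_{t\ge0}$ is a \emph{perceptron run on $A$} if each step $v_{t+1}-v_t$ is a nonnegative combination of vectors $a\in A$ with $\ip{v_t}{a}\le0$. The vectors in this combination are said to be \emph{used at time $t$}.
\end{definition}

\begin{lemma}[The Residual Is a Perceptron Run]\label{lem:res}
The residual $v_t=u_t-(\beta_t/\gamma)\bar u$ of \eqref{eq:gd} is a perceptron run on $\{\hat z_1,\dots,\hat z_n,-\bar u\}$. Its steps have length at most $\eta nR+\alpha/\gamma$.
\end{lemma}

In other words, raising the threshold is an ordinary perceptron update on the extra example $-\bar u$.

\subsection{Main Result}
The last ingredient is a quantitative form of the cycling theorem of \citet{bl}.

\begin{lemma}[Perceptron Runs Are Bounded]\label{lem:cyc}
Let $(v_t)$ be a perceptron run on $A\subset\R^d$ whose steps have length at most $L$. Then, for all $t$,
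\[
\norm{v_t}\le\norm{v_0}+\big(1+1/\delta(A)\big)^dL .
\]
\end{lemma}

To prove it, we stop the run at a point of maximal norm. We round that point to a nearby vector $q$ such that each hyperplane $a^\perp$ either contains $q$ or is far from it. Followed backward in time, the run then cannot leave a ball around $q$. Stopping at the maximal norm is a familiar device (see, e.g., \citealp[Proposition~3.1]{hp}). The rounding uses one scale for each dimension, as does the polytope of \citet{harks}.

\begin{theorem}[Parameter Convergence Rate]\label{thm:main}
Let the data be linearly separable, and let $\alpha,\eta>0$ and $u_0\in\R^d$ be arbitrary. Put
\[
\delta=\delta(\{\hat z_1,\dots,\hat z_n,-\bar u\}),\qquad
\tau=\frac\gamma\alpha+\frac1{\eta\gamma},\qquad
K=\norm{u_0}+\Big(1+\frac1\delta\Big)^d\Big(\eta nR+\frac\alpha\gamma\Big).
\]
For every $t>\tau K$, the iterate $u_t$ of \eqref{eq:gd} is nonzero and
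\begin{equation}\label{eq:dir}
\Delta_t:=\norm{\hat u_t-\bar u}\le\frac{4\tau K}{t}=\bigO\Big(\frac nt\Big).
\end{equation}
In particular,
\begin{align}
0\le\gamma-\min_i\ip{\hat u_t}{z_i}\le R\Delta_t&=\bigO(n/t),\label{eq:gap}\\
1-\ip{\hat u_t}{\bar u}=\tfrac12\Delta_t^2\le\Delta_t&=\bigO(n/t),\label{eq:cos}\\
\norm{\hat u_t-\bar u}\le\sqrt{2\Delta_t}&=\bigO\big(\sqrt{n/t}\big).\label{eq:sqrt}
\end{align}
\end{theorem}

Equations \eqref{eq:gap}--\eqref{eq:sqrt} are the three conclusions of Lizama's theorem, and \eqref{eq:dir} sharpens the last two. In both papers the constant in $\bigO(\cdot)$ depends on the geometry of the data. There it enters through the diameter of the polytope and the constants $C_Z,K_Z,L_Z$ of the crossing-time estimate. Here it enters through $R$, $\gamma$, $d$ and $\delta$.

The theorem follows quickly from the lemmas. They keep $u_t$ within distance $K$ of the max-margin ray, and the counting argument of \citet{novikoff} shows that $\norm{u_t}$ grows linearly in $t$.

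\subsection{An Example}
The order $1/t$ in \eqref{eq:dir} and \eqref{eq:gap} cannot be improved. Take $z_1=(1,0)$, $z_2=(0,1)$ and $u_0=(\eta/2,0)$, so that $R=1$ and $\gamma=1/\sqrt2$. The two coordinates of $u_t$ change by multiples of $\eta$, so they always differ by at least $\eta/2$. Their mean is at most $\gamma\norm{u_t}$, so the smaller one is at most $\gamma\norm{u_t}-\eta/4$. For $t\ge1$ we have $\norm{u_t}\le2\eta t$, and hence
\[
\Delta_t\ge\gamma-\min_i\ip{\hat u_t}{z_i}\ge\frac1{8t}.
\]

\section{Discussion}\label{sec:disc}
We have shown that gradient descent on the complete hinge loss is the sum of a drift along the max-margin ray and a bounded perceptron run. This explains the $1/t$ rate, and it explains why no relation between $\alpha$ and $\eta$ is needed. We close with two comments on the constant.

\medskip\noindent
\textbf{Non-Support Vectors.} The constant $K$ involves the initialization and, through $\delta$, all of the examples. This dependence is transient. Appendix~\ref{app:const} shows that, for large $t$, all three of Lizama's rates hold with constants determined by $\alpha$, $\eta$ and the support vectors alone.

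\medskip\noindent
\textbf{Conditioning.} The factor $(1+1/\delta)^d$ can be very large, and we have not tried to optimize it. Neither our proof nor the original one decides whether the margin gap is $\bigO(n/t)$ with a constant depending only on $R,\gamma,\alpha,\eta$ and $\norm{u_0}$.

\appendix
\section{Proofs for Section \ref{sec:rate}}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
For $s>0$, the definition of $\gamma$ gives
\[
\gamma+s\min_i\ip{u}{z_i}\le\min_i\ip{\bar u+su}{z_i}\le\gamma\norm{\bar u+su}=\gamma+s\gamma\ip{u}{\bar u}+\bigO(s^2).
\]
Subtract $\gamma$, divide by $s$, and let $s\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:res}]
By \eqref{eq:gd},
\[
v_{t+1}-v_t=\eta\sum_{i\in S_t}z_i+\frac{\alpha b_t}{\gamma}(-\bar u),
\]
which has length at most $\eta nR+\alpha/\gamma$. If $i\in S_t$, then $\ip{v_t}{z_i}\le\ip{u_t}{z_i}-\beta_t\le0$. If $b_t=1$, then $\beta_t\le\gamma\ip{u_t}{\bar u}$ by Lemma~\ref{lem:opt}, that is, $\ip{v_t}{-\bar u}\le0$.
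\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cyc}]
It suffices to bound $w=v_T$ when $\norm{v_t}\le\norm w$ for all $t\le T$. Write $\delta=\delta(A)$, and let $P_V$ denote orthogonal projection onto a subspace $V$.

\emph{Step 1: rounding $w$.} Among the subspaces $V$ spanned by subsets of $A$, choose a maximal one satisfying
\begin{equation}\label{eq:V}
\norm{P_Vw}+L\le(1+1/\delta)^{\dim V}L .
\end{equation}
This is possible because $\{0\}$ satisfies \eqref{eq:V}. Put $p=P_Vw$, $q=w-p$ and $r=\norm p+L$. Then
\begin{equation}\label{eq:dich}
\text{every } a\in A \text{ with } |\ip{q}{a}|\le r \text{ has } \ip{q}{a}=0 .
\end{equation}
Indeed, a counterexample $a$ lies outside $V$, so $a'=a-P_Va$ has length at least $\delta$. The projection of $w$ onto $V+\R a$ is $p+\ip{q}{a}\,a'/\norm{a'}^2$, whose length is at most $\norm p+r/\delta=(1+1/\delta)r-L$. Thus $V+\R a$ satisfies \eqref{eq:V}, contradicting maximality.

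\emph{Step 2: going backward.} We show that $\ip{q}{v_t}\ge\norm q^2$ for $t=T,T-1,\dots,0$. Equality holds at $t=T$. If the inequality holds at some $t\ge1$, then
\[
\norm{v_t-q}^2=\norm{v_t}^2-2\ip{q}{v_t}+\norm q^2\le\norm w^2-\norm q^2=\norm p^2,
\]
so $\norm{v_{t-1}-q}\le r$. Every $a$ used at time $t-1$ therefore has $\ip{q}{a}\le\ip{q-v_{t-1}}{a}\le r$, and hence $\ip{q}{a}\le0$ by \eqref{eq:dich}. It follows that $\ip{q}{v_{t-1}}\ge\ip{q}{v_t}$, which completes the induction.

At $t=0$, Cauchy--Schwarz gives $\norm q\le\norm{v_0}$. So $\norm w\le\norm q+\norm p\le\norm{v_0}+(1+1/\delta)^dL$ by \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $v_0=u_0$, Lemmas \ref{lem:res} and \ref{lem:cyc} give
\begin{equation}\label{eq:tube}
\big|\norm{u_t}-\beta_t/\gamma\big|\le\norm{u_t-(\beta_t/\gamma)\bar u}\le K .
\end{equation}
The quantity $\beta_t/\alpha+\ip{u_t-u_0}{\bar u}/(\eta\gamma)$ starts at $0$ and increases by at least $b_t+|S_t|\ge1$ in iteration $t$. Using \eqref{eq:tube} and $\norm{u_0}\le K$, we get
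\begin{equation}\label{eq:count}
t\le\frac{\beta_t}{\alpha}+\frac{\ip{u_t-u_0}{\bar u}}{\eta\gamma}\le\tau\,(\norm{u_t}+K).
\end{equation}
In particular, $u_t\ne0$ for $t>\tau K$. By \eqref{eq:tube} and the triangle inequality, $\norm{u_t}\Delta_t=\big\lVert u_t-\norm{u_t}\bar u\big\rVert\le2K$. Also $\Delta_t\le2$. Multiplying \eqref{eq:count} by $\Delta_t$ now gives $t\Delta_t\le4\tau K$, which is \eqref{eq:dir}.

Finally, \eqref{eq:gap} follows from $\ip{\hat u_t}{z_i}\ge\ip{\bar u}{z_i}-R\Delta_t$ and the definition of $\gamma$. Equations \eqref{eq:cos} and \eqref{eq:sqrt} follow from $\Delta_t^2=2-2\ip{\hat u_t}{\bar u}$ and $\Delta_t\le2$.
\end{proof}

\section{Extra Details on the Constant}\label{app:const}
Here we justify the comment on non-support vectors in Section~\ref{sec:disc}. By \eqref{eq:dir}, the left sides of \eqref{eq:cos} and \eqref{eq:sqrt} are $o(1/t)$ and $o(1/\sqrt t)$, so those two rates eventually hold with any positive constant. It remains to treat the margin gap.

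Let $S=\{i:\ip{\bar u}{z_i}=\gamma\}$ index the support vectors, and put
\[
A_S=\{\hat z_i:i\in S\}\cup\{-\bar u\},\qquad R_S=\max_{i\in S}\norm{z_i},\qquad L_S=\eta|S|R_S+\alpha/\gamma .
\]

\begin{proposition}
In the setting of Theorem~\ref{thm:main},
\[
\limsup_{t\to\infty}\;t\Big(\gamma-\min_i\ip{\hat u_t}{z_i}\Big)\le4\tau R_S\big(1+1/\delta(A_S)\big)^dL_S .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:tube} and \eqref{eq:count}, the residual $v_t$ is bounded and $\beta_t\to\infty$. Hence $\ip{u_t}{z_i}-\beta_t\to\infty$ for $i\notin S$. Let $w$ be a limit point of $(v_t)$ with $\norm w=\limsup_t\norm{v_t}$, and let $\varepsilon=L_S^2/3$. Choose $t_1$ such that $S_t\subseteq S$ and $\norm{v_t}^2\le\norm w^2+\varepsilon$ for all $t\ge t_1$. From time $t_1$ on, $(v_t)$ is a perceptron run on $A_S$ with steps of length at most $L_S$.

Step 1 above is valid for any vector $w$. Applied with $A_S$ and $L=2L_S$, it gives an orthogonal decomposition $w=p+q$ that satisfies \eqref{eq:dich} with
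\[
r=\norm p+2L_S\le2\big(1+1/\delta(A_S)\big)^dL_S .
\]
The inequality $\ip{q}{v_t}\ge\norm q^2-\varepsilon$ holds for arbitrarily large $t$. When it holds at $t>t_1$, we have $\norm{v_t-q}^2\le\norm p^2+3\varepsilon$, so $\norm{v_{t-1}-q}\le r$. As in Step 2, every $a$ used at time $t-1$ then has $\ip{q}{a}\le0$, and the inequality holds at $t-1$. Thus at every time $t\ge t_1$ we have $\norm{v_t-q}\le r$, and only vectors with $\ip{q}{a}\le0$ are used.

The vector $-\bar u$ is used infinitely often, with weight $\alpha/\gamma$, while $\ip{q}{v_t}$ stays bounded. So $\ip{q}{\bar u}=0$, and
\[
\norm{u_t}\le\norm{(\beta_t/\gamma)\bar u+q}+r=\beta_t/\gamma+r+o(1).
\]
At a time $t\ge t_1$ with $b_t=1$, each $i\in S$ has $\ip{v_t}{z_i}\ge0$. Hence $\ip{q}{\hat z_i}\ge-r$, and so $\ip{q}{\hat z_i}\ge0$ by \eqref{eq:dich}. Therefore $\ip{u_t}{z_i}\ge\beta_t-R_Sr$ for all $t\ge t_1$ and $i\in S$. The same bound holds for $i\notin S$, since then $i\notin S_t$. As $\gamma\le R_S$, we conclude that
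\[
\gamma\norm{u_t}-\min_i\ip{u_t}{z_i}\le2R_Sr+o(1).
\]
Dividing by $\norm{u_t}\ge t/\tau-K$ gives the claim.
\end{proof}

\end{document}
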